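# How Many Manipulations Are Needed to Trust an Equilibrium Model?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Druzdzel proved that certain recursive equilibrium models violate the Manipulation Postulate, the rule by which a causal model predicts the effect of holding variables fixed. Both their condition and the offending manipulation are read from the dynamics, which the modeller usually does not know. In this paper we replace their condition by a necessary and sufficient one, and we show that every violation is exposed by a short list of manipulations chosen from the equilibrium graph. Suppose that the dynamics is stable and that variables respond to one another's values rather than rates. Then $\lceil\log_2(c+h)\rceil$ manipulations suffice, where $c$ counts the variables on directed cycles and $h$ is the size of a longest ancestral chain among the others. This number is exactly optimal for every graph and every generic model on it. We also obtain the exact number when the rates of any given set of variables may be sensed, and the exact worst case for recursive models when the experimenter can detect failure to converge. The models may be nonlinear, with any number of dynamic variables of any order.

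## 1 Introduction

A causal model fitted to a system at rest is often used to predict where the system will rest after some variables are held fixed. The prediction deletes the equations assigned to those variables and solves the others. Dash and Druzdzel [2002] named this rule the *Manipulation Postulate*. Their main theorem says that it fails whenever a variable of a recursive dynamic model is equilibrated, the result is again recursive, and a variable on the feedback loop remains in the model. They asked for necessary and sufficient conditions, and for the least information that guarantees that a model supports manipulation.

Later work has clarified the failure when the dynamics is available. Dash [2005] added a sufficient condition for the Postulate to hold, namely self-regulation. Voortman *et al.* [2010] showed that both conditions can be recognized from time series. Manipulation commutes with equilibration if each equilibrium equation is labelled by the variable whose dynamics produced it [Mooij *et al.*, 2013, Bongers *et al.*, 2018]. Blom *et al.* [2021], Blom and Mooij [2023] and Mooij [2026] develop graphical methods that remain valid when these labels disagree with the causal ordering. To predict a manipulation with these methods, one must know which equation it replaces.

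We treat a modeller who knows the equilibrium equations but not these labels. We prove three results.

1. A recursive equilibrium model violates the Postulate if and only if some variable is not self-regulating, and if and only if holding some *single* variable fixed destroys the equilibrium (Theorem 1).
2. For every equilibrium graph, cyclic or not, one explicit family of $\lceil\log_2 w\rceil$ manipulations exposes the violation in *every* stable system that has one. For generic models no smaller family does (Theorem 2, our main result). For a recursive model without coupling through rates, $w$ is the number of variables on a longest directed path.
3. In the latter case, an experimenter who also detects failure to converge needs at most $\min\{\chi,\lceil\log_2 w\rceil\}$ manipulations, where $\chi$ is the chromatic number. This bound is sharp (Theorem 3).

Binary codes and colourings are standard tools for designing experiments that orient causal graphs [Eberhardt *et al.*, 2005, Hauser and Bühlmann, 2014, Kocaoglu *et al.*, 2017], and Choo *et al.* [2022] study how to verify a proposed graph. In those problems the rival hypotheses are acyclic models that obey the Postulate. Salehkaleybar [2026] identifies linear stochastic dynamics from stationary means and covariances, using interventions that retain the target's self-regulation. Closer to our argument, Lacerda *et al.* [2008] use discrete-time stability to choose among row permutations of a linear model. To our knowledge, the number of manipulations needed to verify the Postulate itself has not been determined before.

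Section 2 defines equilibrium models, and Section 3 gives examples. Section 4 defines the dynamic models and the testing problem. Section 5 contains the proofs, and Section 6 discusses their scope.

We use the following notation. The set of variables is $V$, and $n=|V|\ge1$. The variables on which a function $f$ depends form $\mathrm{Params}(f)$. Ancestors and descendants are reached by directed paths of positive length. For a matrix $B$, the submatrix with rows $X$ and columns $Y$ is $B[X,Y]$, and $B[X]=B[X,X]$. An empty determinant equals $1$. For a permutation $\pi$, row $v$ of $B^\pi$ is row $\pi(v)$ of $B$. A nonzero real polynomial is *Hurwitz* if all its zeros have negative real part. Factoring it into linear and quadratic factors shows that none of its coefficients, up to its degree, is zero.

## 2 Equilibrium Models and Manipulation

We work near an operating point, which we place at the origin. Exogenous inputs and disturbances are held fixed, as are any variables too slow to be equilibrated.

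**Definition 1 (equilibrium model)** *An equilibrium model $\bar M$ is a system of $C^1$ equations $f_v(x)=0$, $v\in V$, with $f(0)=0$, whose Jacobian $A=Df(0)$ is nonsingular and has nonzero diagonal entries. Its graph $G$ has an arc $u\to v$ when $u\in\mathrm{Params}(f_v)\setminus\{v\}$. The model is recursive if $G$ is acyclic.*

The indexing of the equations is the modeller's *causal mapping*, which assigns each equation to one of its variables, bijectively. It need not reflect the dynamics.

**Definition 2 (generic model)** *$\bar M$ is generic if a minor of $A$ vanishes only when it vanishes for every matrix supported on the diagonal and on the positions $(v,u)$ with $u\to v$ in $G$.*

For each graph, this excludes a set of Jacobians of measure zero.

**Definition 3 (Manipulation Postulate)** *The Postulate holds for $S\subseteq V$ if, in a neighbourhood of the origin and for all $\xi$, the equilibria of the system with $x_S$ held at $\xi$ are exactly the solutions of*
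$$x_S=\xi,\qquad f_v(x)=0\quad(v\notin S).\tag{1}$$
*The Postulate is violated if it fails for some $S$.*

For recursive models, Lemma 1 will show that this agrees with the graphical formulation, in which manipulation only removes the arcs into $S$.

## 3 Hidden Violations of the Postulate

### 3.1 The Ideal Gas

Dash and Druzdzel consider a piston of mass $m$ and area $a$, at height $z$ above a gas of pressure $P$ that exerts a force $F_b$. With friction added, and positive constants $\gamma$ and $\kappa$, the dynamics is
$$m\ddot z=F_b-mg-\gamma\dot z,\qquad P=\kappa/z,\qquad F_b=aP.$$
At rest, the first equation determines $F_b$, the third determines $P$, and the second determines $z$. The equilibrium graph is $F_b\to P\to z$.

Every equation has changed owner. Holding $z$ fixed disables the first equation, whereas the Postulate deletes the second. Holding $F_b$ fixed leaves the requirement $F_b=mg$ in place, so any other value leaves no equilibrium.

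### 3.2 What Stability Rules Out

Not every exchange of equations is compatible with stability. Take the equations $x_1=0$ and $x_2=0$. Exchanging their owners gives a system such as $\dot x_1=ax_2$, $\dot x_2=bx_1$. Its characteristic polynomial $s^2-ab$ is never Hurwitz.

An arc changes this. The equations $x_1=0$ and $x_2-x_1=0$ arise from
$$\dot x_1=x_2-x_1,\qquad \dot x_2=-x_1,$$
whose characteristic polynomial is $s^2+s+1$.

A directed cycle permits an exchange even with an unrelated variable. Let $f_1=x_1-x_3/2$, $f_2=x_2$ and $f_3=x_3-x_1$. Variable $2$ is isolated in $G$. Nevertheless,
$$\dot x_1=-f_2,\qquad\dot x_2=f_1,\qquad\dot x_3=-f_3$$
has the Hurwitz characteristic polynomial $s^3+s^2+s+\tfrac12$. Paths and cycles will therefore contribute differently to our count.

## 4 Dynamic Causal Models

### 4.1 Realizing an Equilibrium Model

We use the dynamic models and the equilibration operator of Iwasaki and Simon [1994] and Dash and Druzdzel [2002].

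**Definition 4 (dynamic model)** *A dynamic model $M$ gives each variable an order $d_v\ge0$ and a mechanism $x_v^{(d_v)}=g_v$. Here $g_v$ is a $C^1$ function, vanishing at the origin, of some of the $x_u^{(i)}$ with $0\le i\le d_u$. The dependence among the highest derivatives $x_u^{(d_u)}$ has no cycles or loops. Variables of order zero are static.*

Substituting for the highest derivatives in order yields an ordinary differential equation. The linearized mechanisms read $L(d/dt)x=0$, where
$$L_{vu}(s)=\delta_{vu}s^{d_v}-\sum_i\frac{\partial g_v}{\partial x_u^{(i)}}(0)\,s^i .$$
We call $M$ *stable* if its characteristic polynomial $\det L$ is Hurwitz.

Let $e_v(x)$ be the result of setting all derivatives of positive order to zero in $x_v^{(d_v)}-g_v$.

**Definition 5 (realization)** *$M$ realizes $\bar M$ with permutation $\pi$ if, for each $v$, we have $De_v(0)\neq0$ and the equations $e_v=0$ and $f_{\pi(v)}=0$ have the same solutions near the origin. The variable $v$ is self-regulating if $v\in\mathrm{Params}(f_{\pi(v)})$.*

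We identify the equations $e_v=0$ and $f_{\pi(v)}=0$. Their solution sets have the same tangent space, so
$$L_{vu}(0)=\lambda_vA_{\pi(v),u}\quad\text{for some }\lambda_v\ne0.\tag{2}$$
Since $A$ is nonsingular, $\pi$ is unique. It compares the modeller's mapping with what Blom and Mooij [2023] call the natural labelling.

**Definition 6 ($K$-realization)** *For $K\subseteq V$, a realization is a $K$-realization if, for every $u\notin K$, derivatives of $x_u$ of positive order occur only in the mechanism of $u$.*

Taking $K=V$ imposes no restriction. Taking $K=\emptyset$ still allows every system $\dot x=g(x)$, static intermediate variables, and inertia and friction as in Section 3.1. For $u\notin K$, the off-diagonal entries in column $u$ of $L$ are the constants (2).

### 4.2 Testing the Postulate

Manipulating $S$ replaces the mechanisms of $S$ by $x_S\equiv\xi$. The resulting equilibria are the solutions of
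$$x_S=\xi,\qquad f_{\pi(v)}(x)=0\quad(v\notin S).\tag{3}$$
We call the manipulated system stable if $\det L[V\setminus S]$ is Hurwitz.

**Definition 7 (test)** *A family $\mathcal S$ of subsets of $V$ is a test for $(\bar M,K)$ if every stable $K$-realization that violates the Postulate violates it for some $S\in\mathcal S$. It is a convergence test if, for every such realization, some $S\in\mathcal S$ either violates the Postulate or leaves a system that is not stable. The minimum sizes are $\tau_K(\bar M)$ and $\tau^*_K(\bar M)$, respectively.*

Every test is a convergence test, so $\tau_K^*\le\tau_K$.

**Definition 8 (the number $w$)** *Let $C$ consist of the variables that lie on a directed cycle of $G$, belong to $K$, or have a descendant in $K$. A chain is a sequence of variables in $V\setminus C$, each an ancestor in $G$ of the next. Let $h$ be the largest size of a chain, with $h=0$ if $C=V$. Put*
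$$w(G,K)=|C|+h.$$

## 5 Theorems

Throughout this section, $M$ realizes $\bar M$ with permutation $\pi$. A variable is *moved* if $\pi(v)\ne v$. A set *separates* two variables if it contains exactly one of them.

### 5.1 When the Postulate Fails

The first lemma compares (1) with (3). Its "if" direction is the commutation property of labelled equations [Mooij *et al.*, 2013].

**Lemma 1** *The Postulate holds for $S$ if and only if $\pi(S)=S$. If $\bar M$ is recursive, this is also equivalent to (3) having a causal mapping whose graph is $G$ without the arcs into $S$.*

**Proof:** If $\pi(S)=S$, then (1) and (3) coincide, and both conclusions follow.

Conversely, $f$ is a local diffeomorphism. For small $t\ne0$, put $x^S=f^{-1}(t\mathbf 1_S)$, and let $\xi$ consist of its coordinates in $S$. This point solves (1). It solves (3) only if $\pi(V\setminus S)$ is disjoint from $S$, that is, only if $\pi(S)=S$.

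Finally, suppose (3) has the stated graph. Then the parameter sets of the equations $f_{\pi(v)}$, $v\notin S$, are the sets $\mathrm{Params}(f_v)$, $v\notin S$. In a recursive model $\mathrm{Params}(f_v)$ determines $v$, as its last element in a topological order. Hence $\pi(S)=S$. $\square$

The proof shows that a manipulation need only be checked at the single point $x^S$.

The next lemma uses a missing coefficient to exclude stability, a familiar device for sparse matrices [Belabbas, 2013].

**Lemma 2** *Let $M$ be a $K$-realization. Let $Z$ be a cycle of $\pi$ with $|Z|\ge2$ that avoids $K$ and contains no arc of $G$. Then $\det L[Z]$ is not Hurwitz.*

**Proof:** By (2), the only nonzero off-diagonal entry in row $v$ of $L[Z]$ is a constant in column $\pi(v)$. Each $L_{vv}$ is monic, and $L_{vv}(0)=\lambda_vA_{\pi(v),v}=0$. Therefore
$$\det L[Z]=\prod_{v\in Z}L_{vv}(s)+\text{constant},$$
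where the product is nonzero and divisible by $s^2$. This polynomial has degree at least two and no linear term. $\square$

**Theorem 1 (violation)** *If $\bar M$ is recursive, the following are equivalent:*

1. *The Postulate is violated.*
2. *Some variable is not self-regulating.*
3. *For some single variable $v$, holding $x_v$ at any small nonzero value leaves no equilibrium near the origin.*

*If, in addition, $\bar M$ is generic and $M$ is a stable $\emptyset$-realization, they are equivalent to:*

4. *Some manipulated system has a locally unique equilibrium, and each of its causal mappings reverses an arc of $G$.*

**Proof:** By Lemma 1, statement 1 says that $\pi\ne\mathrm{id}$. If $\pi=\mathrm{id}$, every variable is self-regulating, and every manipulated system is triangular, locally solvable and has the predicted graph. So each of statements 2–4 implies statement 1. Assume from now on that $\pi\neq\mathrm{id}$.

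If $v$ is moved and self-regulating, then $v\to\pi(v)$ in $G$. This cannot hold all around a cycle of $\pi$, which proves statement 2.

Let $v$ be the first moved variable in a topological order. Then $\pi(v)$ comes later. Manipulating $v$ removes only $f_{\pi(v)}$, so the equations indexed by $v$ and its ancestors all survive. They involve only these variables and have a nonsingular Jacobian. They therefore force $x_v=0$ near the origin, which proves statement 3.

For statement 4, let $H$ have an arc $u\to v$ whenever $u\in\mathrm{Params}(f_{\pi(v)})$, with loops allowed. Call the arcs $\pi(v)\to v$ *basic*. Since $K=\emptyset$, each nonzero off-diagonal entry $L_{vu}$ corresponds to an arc $u\to v$ of $H$.

Suppose that only basic arcs lie on directed cycles of $H$. Then a nontrivial cycle $Z$ of $\pi$ is a strong component of $H$, so $\det L[Z]$ divides $\det L$. Moreover, $Z$ contains no arc $u\to u'$ of $G$, since that would give the nonbasic arc $u\to\pi^{-1}(u')$ inside $Z$. Lemma 2 now contradicts stability.

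Thus some directed cycle of $H$, possibly a loop, has a nonbasic arc. Let $F$ be its vertex set, and let $\sigma(v)$ be the predecessor of $v$ on it. The minor $\det A[\pi(F),F]$ contains the term $\prod_{v\in F}A_{\pi(v),\sigma(v)}$, so it is nonzero by genericity. Manipulating $V\setminus F$ therefore gives a locally unique equilibrium.

If $\pi(F)=F$, then $\pi(v)\mapsto\sigma(v)$ would be a nonidentity permutation of $F$ taking every variable to itself or to a parent. This is impossible because $G$ is acyclic. So some $v\in F$ has $\pi(v)\notin F$. Any causal mapping of the manipulated system assigns $f_{\pi(v)}$ to some $u\in F$. Its graph contains $\pi(v)\to u$, while $G$ contains $u\to\pi(v)$. $\square$

To recover the theorem of Dash and Druzdzel, suppose that $x$ is the only dynamic variable and that the model retains a feedback path
$$x\to y_1\to\cdots\to y_r\to x^{(d)},\qquad r\ge1,$$
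whose dependences survive equilibration. (We read their feedback condition as in [Voortman *et al.*, 2010].) If $\pi$ were the identity, this path would become a cycle of $G$. A recursive equilibrium model must therefore violate the Postulate. Statement 3 also sharpens their instability theorem, whose proof manipulates the whole feedback set.

### 5.2 The Optimal Number of Manipulations

We now allow $G$ to have cycles. The following lemma gives the upper bound.

**Lemma 3** *Let $M$ be a stable $K$-realization that moves no variable of $C$. Suppose a real function $\ell$ on the moved variables is constant on each cycle of $\pi$, and $\ell(u)<\ell(v)$ whenever $u$ and $v$ are moved and $u$ is an ancestor of $v$. Then $\pi=\mathrm{id}$.*

**Proof:** Otherwise, choose a nontrivial cycle $Z$ of $\pi$ on which $\ell$ is largest. Let $D$ be the set of descendants of $Z$ in $G$. By maximality, no variable of $D$ is moved. In particular, $D\cap Z=\emptyset$ and $Z$ contains no arc. Since $Z$ avoids $C$, the set $Z\cup D$ avoids $K$.

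Suppose $u\in Z\cup D$, $v\ne u$ and $L_{vu}\ne0$. By (2), $\pi(v)$ is $u$ or a child of $u$. If $u\in D$, then $\pi(v)\in D$, and hence $v\in D$. If $u\in Z$, then $\pi(v)\in Z\cup D$, and hence $v\in Z\cup D$.

Thus $L$ is block triangular, with blocks indexed by $D$, $Z$ and the remaining variables. So $\det L[Z]$ divides the Hurwitz polynomial $\det L$, contrary to Lemma 2. $\square$

For the lower bound we must construct stable dynamics for prescribed equations. We first stabilize a few variables, and then add the others on successively faster time scales. The second step adapts the argument of Fisher and Fuller [1958] and Ballantine [1970] to polynomial matrices.

For $W\subseteq V$ and $R=V\setminus W$, write
$$B=A[W]-A[W,R]\,A[R]^{-1}A[R,W].$$
If $\bar M$ is generic, $B$ is defined and nonsingular, and
$$B_{vu}=\pm\det A[R\cup\{v\},R\cup\{u\}]\,/\det A[R].$$
Hence $B_{vv}\neq0$. For $u\ne v$, a nonzero term of the numerator consists of a path from $u$ to $v$ together with cycles and diagonal entries covering the rest of $R$. By genericity,
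$$B_{vu}\ne0\iff G\text{ has a directed path from }u\text{ to }v\text{ with interior in }R.\tag{4}$$

**Lemma 4** *Let $\bar M$ be generic, and let $\pi$ be any permutation fixing $R$ pointwise. Let $N(s)$ be a real polynomial matrix indexed by $W$, with $N(0)=0$ and nonzero diagonal entries. Assume that $N$ has at most one nonzero off-diagonal entry, which lies in a column $y\in K$ and has degree at most $\deg N_{yy}$. If $\det(N+B^\pi)$ is Hurwitz, then $\bar M$ has a stable $K$-realization with permutation $\pi$.*

**Proof:** Extend $N$ by zeros to a matrix indexed by $V$. By the Schur formula, $q=\det(N+A^\pi)$ is $\det A[R]$ times the given Hurwitz polynomial.

We fill the remaining diagonal positions one at a time, keeping $q$ Hurwitz. Let $T\supseteq W$ index the positions already filled, and take $r\notin T$. Setting $N_{rr}=ts$ changes $q$ to $q+ts\,q_r$, where $q_r$ is the principal minor that omits $r$.

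Let $d=\sum_{v\in T}\deg N_{vv}$, and let $\eta$ be the product of the leading coefficients of these entries. Column $v\in T$ has degree at most $\deg N_{vv}$, and the other columns are constant. Taking the top coefficient in each column shows that $q$ and $q_r$ both have degree $d$, with leading coefficients
$$\alpha=\eta\det A[V\setminus T],\qquad \beta=\eta\det A[V\setminus(T\cup\{r\})].$$
Both are nonzero by genericity.

As $t\to0$, exactly $d$ zeros of $q+ts\,q_r$ tend to the zeros of $q$. The sum of all $d+1$ zeros is $-\alpha/(t\beta)+O(1)$. For small $t$ with the sign of $\alpha/\beta$, the remaining zero therefore also has negative real part.

When $T=V$, consider the equations
$$\sum_uN_{vu}(d/dt)\,x_u+f_{\pi(v)}(x)=0\qquad(v\in V),$$
and solve equation $v$ for the highest derivative of $x_v$. All orders are positive, and at most one highest derivative depends on another. This is a $K$-realization with permutation $\pi$. Its matrix $L$ is $N+A^\pi$ with rescaled rows, so it is stable. $\square$

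**Lemma 5** *Let $\bar M$ be generic and $u\ne v$. If one of $u,v$ is an ancestor of the other, or if one of them lies in $C$, then $\bar M$ has a stable $K$-realization whose permutation is the transposition $(u\,v)$. It also has one whose permutation is the identity.*

**Proof:** For the identity, apply Lemma 4 with $W=\emptyset$. For $\pi=(u\,v)$ we give $W$ and $N$ in four cases. By rescaling equations, we may assume that $B$ has unit diagonal. Its zero pattern comes from (4).

*Case 1: one variable, say $u$, is an ancestor of the other.* Take $W=\{u,v\}$. Then $a=B_{vu}\ne0$. Put $b=B_{uv}$ and $\delta=ab-1\neq0$. With $N=\mathrm{diag}(\varepsilon as,\ \delta s/a)$,
$$\det(N+B^\pi)=(\varepsilon as+a)(\delta s/a+b)-1=\delta\bigl(\varepsilon s^2+(1+\varepsilon ab/\delta)s+1\bigr).$$
This is Hurwitz for small $\varepsilon>0$.

In the other cases neither variable is an ancestor of the other, and we may assume $u\in C$.

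*Case 2: $u$ lies on a directed cycle.* Choose $y\ne u$ on that cycle. Then $y\neq v$, and no directed path joins $y$ and $v$. Take $W=\{u,v,y\}$, and put $a=B_{yu}$, $b=B_{uy}$ and $k=ab$. We have $k\ne0$ by (4), and $k\ne1$ because $B$ is nonsingular. For a nonconstant polynomial $p$ with $p(0)=1$, the choice $N=\mathrm{diag}(s,-s,p-1)$ gives
$$\det(N+B^\pi)=\det\begin{pmatrix}s&1&0\\1&-s&b\\a&0&p\end{pmatrix}=k-(s^2+1)p.$$
Let $r=2$ if $k/(k-1)<0$, and $r=4$ otherwise. Put $\rho=|k/(k-1)|^{1/r}$ and
$$q(s)=(1-k)(1+\rho s+s^2)^r .$$
Then $q$ is Hurwitz, $q(0)=1-k$, and $q(\pm i)=(1-k)(\pm i\rho)^r=-k$. Hence $p=(q+k)/(s^2+1)$ is a real polynomial of degree $2r-2$ with $p(0)=1$. For this $p$, the determinant is $-q$.

*Case 3: $u\in K$.* Take $W=\{u,v\}$, so that $B=I$. Choose $N$ so that
$$N+B^\pi=\begin{pmatrix}s&1\\1+s&-s\end{pmatrix}.$$
The off-diagonal entry of $N$ is in column $u$, and the determinant is $-(s^2+s+1)$.

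*Case 4: $u$ lies on no directed cycle and has a descendant $y\in K$.* Then $y\notin\{u,v\}$, and $y$ is an ancestor of neither. Take $W=\{u,v,y\}$, and put $a=B_{yu}\ne0$ and $b=B_{yv}$. The other off-diagonal entries of $B$ vanish. Choose $N$ so that
$$N+B^\pi=\begin{pmatrix}\varepsilon s&1&0\\1&-s/\varepsilon&-s/a\\a&b&1+s\end{pmatrix}.$$
The off-diagonal entry of $N$ is in column $y$. The determinant is
$$-\bigl(s^3+(1-\varepsilon b/a)s^2+2s+1\bigr).$$
By the Routh–Hurwitz criterion it is Hurwitz when $2(1-\varepsilon b/a)>1$, which holds for small $\varepsilon>0$.

In each case Lemma 4 completes the construction. $\square$

**Theorem 2 (optimal test)** *Let $\bar M$ be any equilibrium model, let $K\subseteq V$, and put $w=w(G,K)$. There is a test of size $\lceil\log_2w\rceil$ that depends only on $G$ and $K$ and can be computed in polynomial time. If $\bar M$ is generic, then*
$$\tau_K(\bar M)=\lceil\log_2w\rceil .$$
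*The lower bound also holds if each manipulation is chosen after seeing all equilibria under the earlier ones.*

**Proof:** Give each variable of $C$ its own colour. Colour each remaining variable $v$ by its level $\ell(v)$, the largest size of a chain ending at $v$. This is the antichain partition of Mirsky [1971], and altogether it uses $w$ colours. Assign distinct binary words of length $\lceil\log_2w\rceil$ to the colours, and let $S_j$ contain the variables whose word has a $1$ in position $j$. The construction needs only reachability and longest paths in an acyclic graph.

Suppose a stable $K$-realization obeys the Postulate for every $S_j$. By Lemma 1, $\pi$ preserves every $S_j$, and hence every colour. Thus it fixes $C$ pointwise and preserves levels. Lemma 3 gives $\pi=\mathrm{id}$, so the Postulate holds for all sets.

For the lower bound, let $Q$ be the union of $C$ and a longest chain, so that $|Q|=w$. Given $m$ sets with $2^m<w$, some two variables $u,v\in Q$ are separated by none of them. Lemma 5 supplies a stable $K$-realization with permutation $(u\,v)$. By Lemma 1, it obeys the Postulate for all $m$ sets and violates it for $\{u\}$.

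For an adaptive procedure, apply this argument to the sets it chooses on the identity realization of Lemma 5. The two realizations have the same equilibria under all those sets, so the procedure cannot distinguish them. $\square$

The same lemmas solve two variants of the problem.

**Corollary 1 (single variables)** *Let $\bar M$ be generic. Let $a$ be the largest size of a subset of $V\setminus C$ in which no variable is an ancestor of another. The smallest test consisting of single variables has size $n-\max\{a,1\}$. No test of any kind involves fewer distinct variables.*

**Proof:** If $a\geq1$, manipulate separately each variable outside such a subset, and apply Lemma 3 with constant $\ell$. If $a=0$, manipulate separately all variables but one. Conversely, suppose a test leaves at least two variables untouched. By Lemmas 1 and 5, none of them lies in $C$ and none is an ancestor of another. $\square$

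**Corollary 2 (random tests)** *Let $\bar M$ be generic and $w\ge2$. Divide $w$ objects as evenly as possible into $2^m$ classes, and let $p_m$ be the fraction of pairs that share a class. Among random families of $m$ manipulations, the smallest possible worst-case probability of missing a violation in a stable $K$-realization is $p_m$.*

**Proof:** Assign the $2^m$ words to the colours as evenly as possible, after permuting the colours uniformly at random. By Lemma 3, a violating $\pi$ takes some variable to one of another colour. The violation is missed only if these two colours receive the same word, which has probability $p_m$.

Conversely, by convexity, any $m$ sets leave at least a fraction $p_m$ of the pairs in $Q$ unseparated. For any random family, some pair is therefore unseparated with probability at least $p_m$. Apply Lemma 5 to that pair. $\square$

### 5.3 Observing Convergence

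A manipulated system may have the predicted equilibrium and yet fail to approach it. We now ask how much this observation can save for recursive models. Rescale the equations so that $A$ has unit diagonal, and give the arc $u\to v$ the weight $-A_{vu}$. Call $\bar M$ *positive* if every arc has positive weight.

**Lemma 6** *Let $\bar M$ be recursive, and let $u$ precede $v$ in a topological order. Make every other variable $y$ static by solving $f_y=0$ for $x_y$, and set*
$$\dot x_u=f_v(x),\qquad\dot x_v=-f_u(x)-\mu\dot x_u.$$
*This realizes $\bar M$ with permutation $(u\,v)$, and it is an $\emptyset$-realization if $\mu=0$. If $F$ contains neither $u$ nor $v$, then $\det L[F]=1$. If $F$ contains both, then*
$$\det L[F]=s^2+(\theta_F+\mu)s+1,$$
*where $\theta_F$ is the sum, over directed paths from $u$ to $v$ within $F$, of the products of their weights.*

**Proof:** The static mechanisms exist by the implicit function theorem and are ordered by $G$. Thus Definition 4 holds, and every principal block of $L$ on static variables has determinant $1$.

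Let $u,v\in F$, and eliminate the static variables from the linearized system. No ancestor of $u$ depends on $x_u$ or $x_v$, so $f_u$ becomes $x_u$. Substitution along paths turns $f_v$ into $x_v-\theta_Fx_u$. The remaining matrix has rows $(s+\theta_F,\,-1)$ and $(1+\mu s,\,s)$. $\square$

**Theorem 3 (convergence tests)** *Let $\bar M$ be recursive. Let $h$ be the number of variables on a longest directed path of $G$, and let $\chi$ be the chromatic number of the underlying undirected graph.*

1. $\tau_V^*(\bar M)=\lceil\log_2n\rceil$.
2. $\tau^*_\emptyset(\bar M)\le\min\{\chi,\lceil\log_2h\rceil\}$. *If $\bar M$ is positive, then also $\tau^*_\emptyset(\bar M)\ge\lceil\log_2\chi\rceil$.*
3. *For all $h\ge1$ and $k\ge2$, there is an acyclic graph with this value of $h$ and with $\chi\le k$ on which every positive model has $\tau^*_\emptyset(\bar M)=\min\{k,\lceil\log_2h\rceil\}$.*

**Proof:** *Part 1.* The upper bound follows from Theorem 2. A smaller family leaves some pair unseparated. Apply Lemma 6 to that pair with $\mu>\max_F|\theta_F|$. The resulting system is stable, remains stable under every member of the family, and obeys the Postulate for each member. It nevertheless violates the Postulate.

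*Part 2.* The bound $\lceil\log_2h\rceil$ follows from Theorem 2. For the bound $\chi$, take a proper colouring and manipulate the complement of each colour class $F$. If the Postulate holds for these sets, then $\pi$ preserves each $F$. Since $F$ contains no arc, $L[F]$ is block diagonal over the cycles of $\pi$. If each manipulated system is also stable, Lemma 2 shows that all these cycles are trivial.

Now let $\bar M$ be positive, let $S_1,\dots,S_m$ be a convergence test, and put $F_j=V\setminus S_j$. Divide $V$ into at most $2^m$ *classes* according to membership in these sets. We claim:

> $(*)$ If $u$ is an ancestor of $v$ in the same class, then some $F_j$ contains this class but contains no directed path from $u$ to $v$.

Otherwise, $\theta_F>0$ for $F=V$ and for each $F_j$ containing the class. The realization of Lemma 6 with $\mu=0$ would then pass the test. By $(*)$, no class contains an arc, so $\chi\le2^m$.

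*Part 3.* Take the variables $(l,i)$, with row $1\le l\le h$ and column $1\le i\le k$. Draw $(l,i)\to(l',i')$ whenever $l<l'$ and $i\ne i'$. A longest path has $h$ variables, and the columns give a proper colouring. By part 2, it suffices to show that a convergence test with $m<k$ satisfies $h\le2^m$.

Since a class contains no arc, it lies in one row or in one column. Call it a *row class* if it lies in one row, and a *column class* otherwise. A column class has two *ends*, its first and last members. Its other members are *inner*.

Each row class places two tokens on its row. Each column class places one token on the row of each end. There are at most $2^{m+1}$ tokens.

Let $(l,i)$ be inner, and let $u,v$ be the ends of its class. For every $i'\ne i$ there is a path $u\to(l,i')\to v$. By $(*)$, some $F_j$ therefore meets row $l$ exactly in $(l,i)$. Different inner variables in a row require different indices $j$. So each row has at most $m\le k-1$ inner variables, and hence at least one token.

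Call a row *poor* if it has exactly one token. Such a row has one end and $k-1$ inner variables. The inner variables use up all the indices $j$, so the end lies in no $F_j$. At most one class lies in no $F_j$, so at most two rows are poor.

If no row is poor, then $2h\le2^{m+1}$, as required. Suppose some row is poor.

If $k=2$, then $m=1$, and the two classes must be the two columns. There is an inner variable, so $h\ge3$. But then the column that avoids $F_1$ also has an inner variable, which is impossible.

If $k\ge3$, consider the first row that meets a column class. It has no inner variable. It therefore contains either $k$ ends, or an end and a row class. In both cases it has at least three tokens. Counting tokens gives $2h-2+1\le2^{m+1}$, and hence $h\le2^m$. $\square$

## 6 Discussion

The theorem of Dash and Druzdzel starts from a dynamic system of a particular kind and finds a manipulation that its equilibrium model mispredicts. Theorem 2 fixes the manipulations first. If the model predicts these correctly, then it gives the correct equilibria for all $2^n$ sets of manipulated variables, whichever stable $K$-realization lies behind it.

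### 6.1 The Size of a Test

Table 1 lists some values. Without coupling through rates, a recursive model of bounded depth can be verified with a bounded number of manipulations, however many variables it has. Short directed cycles can remove this advantage completely.

| Equilibrium graph | $K$ | $\tau_K$ |
|---|---|---|
| Two layers, with arcs from the first to the second | $\emptyset$ | $1$ |
| Complete binary tree, directed from the root | $\emptyset$ | $\lceil\log_2\log_2(n+1)\rceil$ |
| Directed path | $\emptyset$ | $\lceil\log_2n\rceil$ |
| Disjoint directed 2-cycles | $\emptyset$ | $\lceil\log_2n\rceil$ |
| Any graph | $V$ | $\lceil\log_2n\rceil$ |

Table 1: Optimal numbers of manipulations for generic models.

What the experimenter records also matters. For a directed path with $K=\emptyset$, two manipulations suffice when convergence is observed. Long-run averages do not give this saving. In a positive linear model, a manipulation that does not separate $u$ and $v$ leaves the system of Lemma 6, with $\mu=0$, either converging to the predicted equilibrium or oscillating about it. Its averages agree with the prediction in both cases.

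### 6.2 Future Directions

Our results are local, and stability means stability of the linearization. They assume that the given equations are the equilibrated mechanisms, that every variable can be manipulated, and that equilibria can be checked exactly. Hidden dynamic variables and sampling error are not covered. Passing a test guarantees the location of the manipulated equilibria. It does not guarantee that all of them are stable.

Theorem 2 gives $\tau_K$ for every generic model. For $\tau^*_\emptyset$ we have found the exact worst case among recursive models, but not the value for each graph. Determining that value, with or without cycles, remains open.

## References

- [Ballantine, 1970] C. S. Ballantine. Stabilization by a diagonal matrix. *Proceedings of the American Mathematical Society*, 25:728–734, 1970.
- [Belabbas, 2013] M.-A. Belabbas. Sparse stable systems. *Systems & Control Letters*, 62:981–987, 2013.
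- [Blom and Mooij, 2023] T. Blom and J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. *Journal of Causal Inference*, 11, 2023. arXiv:2101.11885.
- [Blom *et al.*, 2021] T. Blom, M. M. van Diepen, and J. M. Mooij. Conditional independences and causal relations implied by sets of equations. *Journal of Machine Learning Research*, 22, 2021. arXiv:2007.07183.
- [Bongers *et al.*, 2018] S. Bongers, T. Blom, and J. M. Mooij. Causal modeling of dynamical systems. arXiv:1803.08784, 2018.
- [Choo *et al.*, 2022] D. Choo, K. Shiragur, and A. Bhattacharyya. Verification and search algorithms for causal DAGs. In *NeurIPS*, 2022. arXiv:2206.15374.
- [Dash, 2005] D. Dash. Restructuring dynamic causal systems in equilibrium. In *AISTATS*, PMLR R5:81–88, 2005.
- [Dash and Druzdzel, 2002] D. Dash and M. J. Druzdzel. Caveats for causal reasoning with equilibrium models. Manuscript, University of Pittsburgh, October 2002.
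- [Eberhardt *et al.*, 2005] F. Eberhardt, C. Glymour, and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. In *UAI*, 2005.
- [Fisher and Fuller, 1958] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proceedings of the Cambridge Philosophical Society*, 54:417–425, 1958.
- [Hauser and Bühlmann, 2014] A. Hauser and P. Bühlmann. Two optimal strategies for active learning of causal models from interventional data. *International Journal of Approximate Reasoning*, 55, 2014. arXiv:1205.4174.
- [Iwasaki and Simon, 1994] Y. Iwasaki and H. A. Simon. Causality and model abstraction. *Artificial Intelligence*, 67(1):143–194, 1994.
- [Kocaoglu *et al.*, 2017] M. Kocaoglu, A. G. Dimakis, and S. Vishwanath. Cost-optimal learning of causal graphs. In *ICML*, 2017. arXiv:1703.02645.
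- [Lacerda *et al.*, 2008] G. Lacerda, P. Spirtes, J. Ramsey, and P. O. Hoyer. Discovering cyclic causal models by independent components analysis. In *UAI*, 2008. arXiv:1206.3273.
- [Mirsky, 1971] L. Mirsky. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly*, 78:876–877, 1971.
- [Mooij, 2026] J. M. Mooij. Causal reasoning with bipartite graphical causal models. arXiv:2608.19831, 2026.
- [Mooij *et al.*, 2013] J. M. Mooij, D. Janzing, and B. Schölkopf. From ordinary differential equations to structural causal models: the deterministic case. In *UAI*, 2013. arXiv:1304.7920.
- [Salehkaleybar, 2026] S. Salehkaleybar. One intervention per component is enough: Towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.
- [Voortman *et al.*, 2010] M. Voortman, D. Dash, and M. J. Druzdzel. Learning why things change: The difference-based causality learner. In *UAI*, 2010. arXiv:1203.3525.
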